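# SHARP CONSISTENCY CONDITIONS AND MINIMAX RATES FOR B-SPLINE LIKELIHOOD UNFOLDING OF SPHERE SIZES FROM LINEAR SECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intensity $f$ of sphere radii on $[0,1]$ is estimated from binned linear sections by maximizing a Poisson likelihood over $n$ B-splines with equidistant knots. The folding matrix is not modified, and the only constraint is that the fitted bin means be nonnegative. The bins must not exceed an explicit fraction of the knot spacing, and the last bin must be comparable to that spacing. A local error bound is proved, which also covers power-weighted integration operators of any integer order. Let $t$ be the size of the experiment and let $n\to\infty$. For every nonzero, nonnegative $f\in L^2$, the estimators within $\Lambda$ of the maximal log-likelihood are all strongly $L^2$-consistent if and only if $n^3(\log n+\Lambda)=o(t)$. The exact order of their worst-case risk is found on Sobolev balls of integer smoothness $\nu$ not exceeding the spline order. For suitable $n$ and $\Lambda=O(\log t)$ it equals $(\log t/t)^{2\nu/(2\nu+3)}$, which is the minimax rate.

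**Keywords:** inverse problem, stereology, binned data, quasi-maximum likelihood estimator, B-spline sieve, strong consistency.

**Mathematics Subject Classification:** 62G05, 62G20, 45Q05.

## 1. THE UNFOLDING PROBLEM

Spheres with independent radii, none larger than 1, are centered at the points of a homogeneous Poisson process in $\mathbb R^3$. Let $f$ be the density of the radii multiplied by the mean number of centers per unit volume. A line probe passes through the medium, and the half-lengths of the chords cut from the spheres are recorded. They form a Poisson process on $[0,1]$ with intensity $t\,\mathcal Kf$, where $t$ is $\pi$ times the length of the probe and

$$(\mathcal Kf)(y)=2y\int_y^1f(x)\,dx. \tag{1}$$

A derivation is given in [14]. The Spektor–Lord–Willis (SLW) problem, which goes back to [11] and [8], is to recover $f$. We assume that the chords are grouped into bins, and we measure the error in the norm $\|\cdot\|$ of $L^2([0,1],dx)$.

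Szkutnik [14], extending his general theory [13], applied quasi-maximum likelihood (QML) estimators with B-spline sieves to this problem. His consistency and rate theorems (Theorems 2 and 3 in [14]) use a regularized folding matrix, an ellipsoidal constraint, approximately equally populated bins and a smooth $f$. Their application to (1), Corollary 1 in [14], also requires $f$ to be bounded away from zero. The optimality of the rates and the treatment of bins of equal length were left open.

Later work on the SLW problem turned to other estimators. A spectral estimator is rate minimax over Sobolev-type classes in a weighted norm [6, 15]. Wavelet shrinkage was studied in [3], and a kernel estimator that is rate minimax over restricted Sobolev classes was constructed in [4]. For more general Poisson inverse problems, wavelet–Galerkin estimators were analysed in [1] for strictly positive $f$. We know of no published result showing that the B-spline likelihood estimator is optimal in the SLW problem.

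The difficulty is that $\mathcal Kf$ vanishes at the origin and from the largest radius onwards. Small intensities complicate likelihood theory even for direct observations [9]. Hellinger bounds can be obtained without positivity [18], but here they weight the error very differently from the $L^2$ loss. We therefore bound the error separately on each knot interval. Local bounds are classical for least squares splines [5, 7], and uniform bounds are known for log-splines with a positive density [12]. A localization for mixture likelihoods appears in [19]. Our proof combines Widman's hole-filling iteration [17] with a comparison spline built from maxima of B-spline coefficients.

The aim of this paper is to determine exactly when the unregularized QML estimators are consistent and how fast they converge. Section 2 shows that the function class of Corollary 1 in [14] has to be replaced, and describes how the folding operator acts on splines. Section 3 gives upper bounds for a family of operators containing (1), and matching lower bounds for (1). Particular binnings are discussed in Section 4. The proofs of the theorems and two auxiliary lemmas are in the Appendix.

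## 2. SINGULAR FUNCTIONS AND SPLINE IMAGES OF THE FOLDING OPERATOR

The operator (1) is injective. By Proposition 1 in [14], its singular values are simple and of exact order $i^{-1}$. Let $\phi_i$ be its right singular functions, and let $\phi_i^{(n)}$ be those of the discretized operator $\mathcal K_{mn}$ of [14]. Condition (8) of that paper, imposed on the spline projection of $f$, reads

$$\sum_{i=1}^n i^{2a}\langle f,\phi_i^{(n)}\rangle^2<M. \tag{2}$$

As the knots and bins are refined, $\mathcal K_{mn}\to\mathcal K$ in norm ([14], Lemma 1). Hence $\phi_i^{(n)}\to\phi_i$ for every $i$, after a choice of signs. If (2) holds for all large $n$, Fatou's lemma gives $\sum_i i^{2a}\langle f,\phi_i\rangle^2\le M$. For $a\ge1$, Picard's criterion then gives $f=\mathcal K^*v$ with $v\in L^2$, that is, $f(x)=\int_0^x2yv(y)\,dy$. The Cauchy–Schwarz inequality now yields

**Proposition 1.** *If $a\ge1$, $\mathcal K_{mn}\to\mathcal K$ in norm and (2) holds for all large $n$, then $|f(x)|\le Cx^{3/2}$ almost everywhere, for some constant $C$.*

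Corollary 1 in [14] assumes (2) with $a>2$ together with $\inf f>0$, so no function satisfies its hypotheses. This does not affect the validity of the general theorems of that paper. We shall drop both conditions and use the local structure of $\mathcal K$ instead.

That structure is shared by the operators

$$(\mathcal Kf)(y)=(\kappa+1)y^\kappa(\mathcal Vf)(y),\qquad (\mathcal Vf)(y)=\int_y^1\frac{(x-y)^{b-1}}{(b-1)!}f(x)\,dx, \tag{3}$$

with an integer $b\ge1$ and a real $\kappa\ge0$. The SLW problem is the case $b=\kappa=1$. Put $d\mu=(\kappa+1)y^\kappa dy$ and $G=\mathcal Vf$. For $f\ge0$, the function $G$ is nonincreasing and $0\le G\le\|f\|_{L^1}$.

Let $h=1/N$. For $j=1,\dots,N$ define

$$I_j=[(j-1)h,jh],\qquad I_j^+=I_j\cup I_{j+1},\qquad \mu_j=\mu(I_j)\asymp h^{\kappa+1}j^\kappa,$$

with $I_N^+=I_N$. We call the intervals $I_j$ cells. Let $U_n$ be the space of splines of order $p\ge1$ with simple interior knots $jh$. Its dimension is $n=N+p-1$.

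Set $q=p+b$. The space $\mathcal S=\mathcal V U_n$ consists of the splines of order $q$ with the same knots and with a zero of order at least $b$ at 1. Let $M_1,\dots,M_{N+q-1}$ be the B-splines of order $q$ with $q$-fold end knots. We use the following standard facts ([10], Ch. 4).

The $M_k$ are nonnegative and sum to one. Only $M_j,\dots,M_{j+q-1}$ are nonzero on $I_j$, and there they form a basis of the polynomials of degree less than $q$. The boundary condition at 1 removes the last $b$ B-splines, so $\mathcal S=\operatorname{Span}\{M_1,\dots,M_n\}$. Only finitely many local knot configurations occur after rescaling. Hence, with $\|\cdot\|_j$ denoting the $L^\infty(I_j)$ norm,

$$\max_{j\le k<j+q}|a_k|\le C\Big\|\sum_k a_kM_k\Big\|_j, \tag{4}$$

where $C$ depends only on $q$.

## 3. SIEVED QUASI-MAXIMUM LIKELIHOOD ESTIMATORS

Let $B_1,\dots,B_m$ be intervals of positive length that partition $[0,1]$, numbered from left to right. The data are independent Poisson counts $n_i$ with means $t\int_{B_i}G\,d\mu$. Throughout, $f\in L^2$ is nonnegative and the bins satisfy:

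**A1.** $|B_i|\le h/(q+2)$ for all $i$.

**A2.** $|B_m|\ge\eta h$ for a fixed $\eta>0$.

Apart from the last one, the bins may be arbitrarily short. Their expected counts may be zero.

For the B-spline basis $u_1,\dots,u_n$ of $U_n$, write $f_\theta=\sum_k\theta_ku_k$, and let $\mathbf C$ be the matrix with entries $\int_{B_i}\mathcal Ku_k\,dy$. We use the largest parameter set on which the likelihood is defined:

$$\Theta_n=\{\theta\in\mathbb R^n:(\mathbf C\theta)_i\ge0\text{ for all }i\},\qquad \ell(\theta)=\sum_{i=1}^m\big[n_i\log(\mathbf C\theta)_i-t(\mathbf C\theta)_i\big],$$

with $0\log0=0$. By Lemma 1 in the Appendix, $\mathbf C$ is injective, so $\ell$ attains its maximum. Given a tolerance $\Lambda\ge0$, we call $\hat f=f_{\hat\theta}$ a *QML estimator* if $\hat\theta\in\Theta_n$ and

$$\ell(\hat\theta)\ge\max_{\Theta_n}\ell-\Lambda.$$

In the notation of [14], $\Lambda=\log\gamma(t)^{-1}$. To treat all such estimators at once, put

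$$\Delta_t=\sup\{\|\hat f-f\|:\hat f\text{ is a QML estimator}\}.$$

The bins, $n$ and $\Lambda$ may depend on $t$. In almost sure statements, $t$ runs through the positive integers and the joint law of the experiments is arbitrary. Unless stated otherwise, the positive constants $c,C$ depend only on $p,b,\kappa,\eta$.

The error will be expressed through two local quantities. Let $Q_j$ be the best approximation to $f$ in $L^2(I_j^+)$ by a polynomial of degree less than $p$, and put

$$d_j=\|f-Q_j\|_{L^2(I_j^+)}.$$

Let the block $A_j$ be the set of those $i$ for which the left endpoint of $B_i$ lies in $[(j-1)h,jh)$. Put

$$\xi_j=\frac1{t\mu_j}\max_R\Big|\sum_{i\in R}(n_i-\mathrm En_i)\Big|,$$

where $R$ ranges over the runs of consecutive indices in $A_j$. Finally, with $\langle k\rangle=1+|k|$, let

$$\varepsilon_j=\sum_{l=1}^N\frac{h^{b-1/2}d_l+\xi_l}{\langle j-l\rangle^2},\qquad G_j=G((j-1)h).$$

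**Theorem 1.** *Let $\mathcal K$ be of the form (3) and assume A1 and A2. For every realization of the counts and every QML estimator $\hat f$, there are numbers $\Lambda_j\ge0$ with $\sum_j\Lambda_j\le C\Lambda$ such that*

$$\|\hat f-Q_j\|_j\le Ch^{-b}\left[\varepsilon_j+\Big(\frac{G_j\Lambda_j}{t\mu_j}\Big)^{1/2}+\frac{\Lambda_j}{t\mu_j}\right],\qquad j=1,\dots,N.$$

The constant does not depend on $f$, so the bound does not deteriorate when the intensity vanishes. Note also that the tolerance is shared among the cells. This is needed to obtain the exact dependence on $\Lambda$ below.

Let $\omega_N(f)=(\sum_jd_j^2)^{1/2}$. This is a seminorm bounded by $\sqrt2\|f\|$. For $f$ in the Sobolev space $W_2^\nu$, Taylor's formula gives

$$\omega_N(f)\le Ch^\nu\|f^{(\nu)}\|,\qquad \nu=1,\dots,p. \tag{5}$$

By density, $\omega_N(f)\to0$ for every $f\in L^2$. Define

$$L_N=\sum_{j=1}^Nj^{-\kappa},\qquad \tau(z)=\frac{N^{2b+\kappa}(L_N+\Lambda+z)}t.$$

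**Theorem 2.** *Let $\mathcal K$ be of the form (3) and assume A1 and A2. For every $z>0$, with probability at least $1-e^{-z}$,*

$$\Delta_t^2\le C\big[\omega_N(f)^2+\|f\|_{L^1}\tau(z)+\tau(z)^2\big].$$

*The same bound with $z=0$ holds for $\mathrm E\Delta_t^2$. If $n\to\infty$ and $\tau(\log t)\to0$, then $\Delta_t\to0$ with probability one, for every nonnegative $f\in L^2$.*

For the operators (3), under A1 and A2, this removes from Theorem 2 in [14] the matrix regularization, the ellipsoid, the equal-population condition B2 and the smoothness of $f$. In the SLW problem, the remaining growth condition cannot be weakened for any nonzero $f$.

**Theorem 3.** *In the SLW problem, assume A1 and A2, let $n\to\infty$, and let $f\in L^2$ be nonnegative and nonzero. The following are equivalent:*

1. *$\Delta_t\to0$ with probability one;*
2. *$\Delta_t\to0$ in probability;*
3. *$n^3(\log n+\Lambda)/t\to0$.*

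*If $n^3\log n/t\not\to0$, then no choice of exact maximizers of $\ell$ is $L^2$-consistent in probability.*

For $D>0$ and $\nu\in\{1,\dots,p\}$, let

$$\mathcal F=\{f\in W_2^\nu:\ f\ge0,\ \|f\|_{L^1}\le D,\ \|f^{(\nu)}\|\le D\}.$$

No boundary conditions are imposed. In statements about $\mathcal F$, constants may also depend on $D$.

**Theorem 4.** *Consider the SLW problem.*

1. *Assume A1 and A2. If $n$ is larger than a constant and $n^3(\log n+\Lambda)\le t$, then*
$$\sup_{f\in\mathcal F}\mathrm E\Delta_t^2\asymp n^{-2\nu}+\frac{n^3(\log n+\Lambda)}t.$$
2. *For large $t$, every estimator $\tilde f$, even one based on ungrouped data, satisfies*
$$\sup_{f\in\mathcal F,\ D/4\le f\le3D/4}\mathrm E\|\tilde f-f\|^2\ge c\Big(\frac{\log t}t\Big)^{2\nu/(2\nu+3)}.$$

The logarithm comes from the small radii: the $j$th cell contributes a term of order $n^3/(jt)$ to the variance. The two parts combine into

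**Corollary 1.** *In the SLW problem, under A1 and A2, $\sup_{f\in\mathcal F}\mathrm E\Delta_t^2$ is of the minimax order $(\log t/t)^{2\nu/(2\nu+3)}$ if and only if*

$$n\asymp(t/\log t)^{1/(2\nu+3)}\quad\text{and}\quad\Lambda=O(\log t). \tag{6}$$

*Let $0\le c_0<c_1<c_2<c_3$ be fixed. Under (6), the same upper bound holds for QML estimators defined with the parameter set $\{\theta:c_0\le f_\theta\le c_3\}$, uniformly over $f\in\mathcal F$ with $c_1\le f\le c_2$.*

Thus neither the grouping of the data nor the use of the likelihood costs anything in the rate. The tolerance does matter. For $m\asymp n$, condition B1 in [14] allows $\Lambda\asymp n\log t$. With that tolerance, the best order of $\sup_{\mathcal F}\mathrm E\Delta_t^2$ in Theorem 4 is only $(\log t/t)^{\nu/(\nu+2)}$.

Our theorems concern the operators (3), and not every operator admitted in [14]. The choice (6) depends on $\nu$. An estimator over $\Theta_n$ may take negative values, in which case its positive part has a smaller error. Maximization under the constraint $f_\theta\ge0$ is not covered when $f$ has zeros.

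## 4. EXAMPLES

In the SLW problem, A1 reads $|B_i|\le h/(p+3)$.

*Equal bins.* Both assumptions hold if $(p+3)N\le m\le N/\eta$. This settles the case left open in [14]. For instance, cubic splines with $m=7N$ equal bins and $N\asymp(t/\log t)^{1/11}$ give the exact maximum likelihood estimator a mean integrated square error of order at most $(\log t/t)^{8/11}$, for every nonnegative $f\in W_2^4$. This includes a Rayleigh density restricted to $[0,1]$, as in the numerical example of [14].

*The binning of [14].* There the endpoints solve $y_i^2(3-2y_i)=i/m$. The two extreme bins are the longest, with length of order $m^{-1/2}$. For large $m$, the choice $N=\lfloor((p+3)|B_m|)^{-1}\rfloor\asymp m^{1/2}$ gives A1 and A2 with $\eta=1/(2p+6)$.

*Finely recorded data.* Suppose that all bins are shorter than $h/(2p+6)$. Pool the top bins until their total length first reaches $h/(2p+6)$. Then A1 and A2 hold, and the other bins need not be changed.

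## 5. APPENDIX

For a function $F$, write $\bar F_i=\mu(B_i)^{-1}\int_{B_i}F\,d\mu$. Put $Y_i=n_i/(t\mu(B_i))$, so that $\mathrm EY_i=\bar G_i$. The set $\Theta_n$ corresponds to

$$\mathcal S_+=\{S\in\mathcal S:\bar S_i\ge0\text{ for all }i\}.$$

For a QML estimator $\hat f$, let $\hat S=\mathcal V\hat f$ and denote its bin averages by $\hat s_i$. The bins of the block $A_j$ lie in $I_j^+$, and they include all bins contained in $I_j$.

*Proof of Theorem 1.* Put $e_j=h^{b-1/2}d_j$ and $\sigma_j=G_j+\varepsilon_j$. We may assume that $\varepsilon_j>0$. Otherwise, add a positive constant to all $e_j$ and let it tend to zero at the end; the numbers $\Lambda_j$ constructed below do not depend on it. Note that

$$e_j+\xi_j\le\varepsilon_j,\qquad \varepsilon_l\le\langle j-l\rangle^2\varepsilon_j,\qquad \mu_l\le C\langle j-l\rangle^\kappa\mu_j. \tag{7}$$

*Step 1. The numbers $\sigma_j$ vary at most polynomially.* For $y\in I_j^+$, replace $f$ by $Q_j$ on $I_j^+$ in the integral defining $G(y)$. The result is a polynomial $P_j$ of degree less than $q$, with

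$$(-1)^bP_j^{(b)}=Q_j,\qquad |G-P_j|\le Ce_j\ \text{ on }I_j^+.$$

The polynomial $P_N$ has a zero of order at least $b$ at 1.

Every polynomial $P$ of degree less than $q$ satisfies $\|P\|_l\le C\langle r-l\rangle^{q-1}\|P\|_r$. Also, $\|P_r-P_{r+1}\|_{r+1}\le C(e_r+e_{r+1})$. The sum of the $e_r$ with $r$ between $j$ and $l$ is at most $\langle j-l\rangle^2\varepsilon_j$. Telescoping therefore gives

$$\|P_l-P_j\|_l\le C\langle j-l\rangle^{q+1}\varepsilon_j. \tag{8}$$

Since $G_l\le Ce_l+\|P_l-P_j\|_l+\|P_j\|_l$ and $\|P_j\|_j\le C\sigma_j$, it follows that

$$\sigma_l\le C\langle j-l\rangle^{q+1}\sigma_j\quad\text{for all }j,l. \tag{9}$$

Next we show that

$$\bar G_i+\varepsilon_j\ge c\sigma_j,\qquad i\in A_j. \tag{10}$$

For $j\le N-2$, monotonicity gives $\bar G_i\ge G_{j+2}$, and (10) follows from (7) and (9). For $j\ge N-1$, put $y_*=1-\eta h/2$. By A2, every bin has at least a fixed fraction of its $\mu$-mass in $[0,y_*]$, so $\bar G_i\ge cG(y_*)$. On $[y_*,1]$ we have $|P_N|\le G(y_*)+Ce_N$. Extrapolating $P_N$ to $I_N$ gives $G_N\le C(G(y_*)+e_N)$, and (10) follows again.

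*Step 2. A reference spline.* For every $k$, let $a_k^0$ be the $k$th B-spline coefficient of the polynomial $P_{\min(k,N)}$. It is zero for $k>n$, so $S^0=\sum_ka_k^0M_k\in\mathcal S$. For $j\le k<j+q$, apply (4) on the cell $I_{\min(k,N)}$ and use (8). This shows that $a_k^0$ differs from the $k$th coefficient of $P_j$ by at most $C\varepsilon_j$. Hence $\|S^0-G\|_j\le C\varepsilon_j$.

Let $W=\sum_{k\le n}\varepsilon_{\min(k,N)}M_k$. The sum $\sum_{k\le n}M_k$ is positive on $[0,1)$ and equals one outside the last $b$ cells. On those cells it has one of finitely many shapes after rescaling. It is therefore at least $c$ on $[0,y_*]$. Consequently $0\le W\le C\varepsilon_j$ on $I_j^+$, and $\bar W_i\ge c\varepsilon_j$ for $i\in A_j$.

Put $S^*=S^0+C_1W$ and denote its bin averages by $s_i$. For a large enough constant $C_1$, we have $s_i\ge\bar G_i+\varepsilon_j$ on $A_j$. By (10),

$$|S^*-G|\le C\varepsilon_j\ \text{ on }I_j^+,\qquad c\sigma_j\le s_i\le C\sigma_j\ \text{ for }i\in A_j. \tag{11}$$

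*Step 3. A bound for the noise.* Let $F,H$ be splines of order $q$ with our knots, with $\bar H_i>0$ on $A_j$. Let $\psi_i$ be a nondecreasing function of $\bar F_i/\bar H_i$. We claim that

$$\Big|\sum_{i\in A_j}\mu(B_i)\psi_i(Y_i-s_i)\Big|\le C\mu_j\varepsilon_j\max_{i\in A_j}|\psi_i|. \tag{12}$$

By (11) and the definition of $\xi_j$, the sum of $\mu(B_i)(Y_i-s_i)$ over any run in $A_j$ is at most $C\mu_j\varepsilon_j$ in absolute value. A level set $\{i\in A_j:\psi_i>x\}$ has the form $\{i\in A_j:\bar F_i-r\bar H_i>0\}$ for some real $r$. Each bin in this set contains a point where $F-rH>0$, and each other bin of the block contains a point where $F-rH\le0$. The set $\{F-rH>0\}\cap I_j^+$ has at most $2q$ components. Hence the level set consists of at most $2q$ runs. With $M=\max|\psi_i|$, the identity $\psi_i=-M+\int_{-M}^M\mathbf 1\{\psi_i>x\}\,dx$ proves (12).

*Step 4. The contribution of one block.* For $S\in\mathcal S_+$ define

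$$\Phi_j(S)=\sum_{i\in A_j}\mu(B_i)\big[\bar S_i-s_i-Y_i\log(\bar S_i/s_i)\big],\qquad \Phi=\sum_j\Phi_j.$$

The log-likelihood is $-t\Phi$ plus a constant, and $\Phi(\hat S)$ is finite. Put

$$\delta_j=\|\hat S-S^*\|_j,\qquad E_j=\frac{\mu_j\delta_j^2}{\sigma_j+\delta_j},\qquad \beta_j=\frac{\mu_j\varepsilon_j^2}{\sigma_j}.$$

These three quantities are taken to be zero for $j\notin\{1,\dots,N\}$.

With $\psi_i=\sqrt{\hat s_i/s_i}-1$, the inequality $\log x\le2(\sqrt x-1)$ gives

$$\Phi_j(\hat S)\ge\sum_{i\in A_j}\mu(B_i)(\sqrt{\hat s_i}-\sqrt{s_i})^2-2\sum_{i\in A_j}\mu(B_i)\psi_i(Y_i-s_i).$$

We have

$$(\sqrt{\hat s_i}-\sqrt{s_i})^2\asymp\frac{(\hat s_i-s_i)^2}{s_i+|\hat s_i-s_i|}.$$

By (11) and Lemma 1, the first sum is thus at least $cE_j$. The same relation, with (7), (9) and (11), gives $\psi_i^2\le C(E_j+E_{j+1})/(\mu_j\sigma_j)$ on $A_j$. By (12), the second sum is at most $C[\beta_j(E_j+E_{j+1})]^{1/2}$ in absolute value. Hence, for a sufficiently small constant $c_*>0$,

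$$\Phi_j(\hat S)\ge2c_*E_j-c_*E_{j+1}-C\beta_j. \tag{13}$$

*Step 5. A comparison spline.* Fix $j$ and an integer $r\ge1$. Let $a_k^*$ and $\hat a_k$ be the coefficients of $S^*$ and $\hat S$. Define $S=\sum_ka_kM_k\in\mathcal S$ by

$$a_k=\begin{cases}a_k^*,&|k-j|\le r+q,\\ \max(a_k^*,\hat a_k),&r+q<|k-j|\le r+2q,\\ \hat a_k,&|k-j|>r+2q.\end{cases}$$

Only the coefficients with $l\le k\le l+q$ matter on $I_l^+$. Hence $S=S^*$ on $I_l^+$ if $|l-j|\le r$, and $S=\hat S$ on $I_l^+$ if $|l-j|>r+3q$.

Consider the remaining $l$. A set of $q+1$ consecutive indices cannot meet both the first and the third case of the definition. Thus $S\ge F$ on $I_l^+$, where $F$ is one of $S^*$ and $\hat S$. In particular, $S\in\mathcal S_+$.

By (4), both $|S-S^*|$ and $|S-\hat S|$ are bounded on $I_l^+$ by $\delta=C\max(\delta_l,\delta_{l+1})$. Put $v=S-F$. For $i\in A_l$ we have $0\le\bar v_i\le\delta$ and $\bar S_i\le s_i+\delta$. If $Y_i>0$, then $\bar F_i>0$ and

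$$\log(\bar S_i/\bar F_i)\ge\bar v_i/\bar S_i\ge\bar v_i/(s_i+\delta).$$

Applying (12) to the pair $v$, $S^*+\delta$, we obtain

$$\begin{aligned}\Phi_l(S)-\Phi_l(F)&\le\sum_{i\in A_l}\mu(B_i)\frac{\bar v_i}{s_i+\delta}(\delta+s_i-Y_i)\\&\le C\mu_l\frac{\delta^2+\delta\varepsilon_l}{\sigma_l+\delta}\le C(E_l+E_{l+1}+\beta_l).\end{aligned}$$

If $F=S^*$, use in addition $\Phi_l(S^*)=0$ and (13). In both cases,

$$\Phi_l(S)-\Phi_l(\hat S)\le C(E_l+E_{l+1}+\beta_l),\qquad r<|l-j|\le r+3q. \tag{14}$$

*Step 6. Sharing the tolerance.* Let $\Lambda_{j,r}\ge0$ be the supremum of $t[\Phi(\hat S)-\Phi(S')]$ over those $S'\in\mathcal S_+$ whose bin averages equal $\hat s_i$ outside the blocks $A_l$ with $|l-j|\le r+3q$.

Let $j$ run through one residue class modulo $2r+6q+1$. The corresponding sets of blocks are disjoint. For any admissible splines $S_j'$, the spline $\hat S+\sum_j(S_j'-\hat S)$ therefore belongs to $\mathcal S_+$, and the gains in log-likelihood add up. Their total is at most $\Lambda$. Summing over the residue classes gives

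$$\sum_j\Lambda_{j,r}\le(2r+6q+1)\Lambda. \tag{15}$$

*Step 7. Hole filling.* Fix $j$, and put $T(r)=\sum_{|l-j|<r}E_l$ and $w=3q+2$. The spline of Step 5 satisfies $\Phi(\hat S)-\Phi(S)\le\Lambda_{j,r}/t$. Sum (13) over the blocks with $|l-j|\le r$ and use (14). This gives

$$c_*T(r)\le C[T(r+w)-T(r)]+C\sum_{|l-j|<r+w}\beta_l+\Lambda_{j,r}/t.$$

By (7) and (9), $\beta_l\le C\langle j-l\rangle^{\kappa+q+5}\beta_j$. Adding $CT(r)$ to both sides, we find a constant $\vartheta<1$ such that

$$T(r)\le\vartheta T(r+w)+Cr^{\kappa+q+6}\beta_j+C\Lambda_{j,r}/t.$$

The function $T$ is bounded, so iteration from $r=1$ yields

$$E_j=T(1)\le C(\beta_j+\Lambda_j/t),\qquad \Lambda_j:=\sum_{k\ge0}\vartheta^k\Lambda_{j,1+kw}.$$

By (15), $\sum_j\Lambda_j\le C\Lambda$.

Put $\lambda_j=\Lambda_j/(t\mu_j)$. We have shown that $\delta_j^2\le x(\sigma_j+\delta_j)$ with $x=C(\varepsilon_j^2/\sigma_j+\lambda_j)$. Since $\sigma_j=G_j+\varepsilon_j$,

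$$\delta_j\le\sqrt{x\sigma_j}+x\le C\big(\varepsilon_j+\sqrt{G_j\lambda_j}+\lambda_j\big).$$

By (11), $\|\hat S-P_j\|_j$ obeys the same bound. On $I_j$, the function $\hat S-P_j$ is a polynomial whose $b$th derivative is $(-1)^b(\hat f-Q_j)$. Markov's inequality for polynomials completes the proof. □

*Proof of Theorem 2.* The counts in the block $A_j$ have total mean $v_j\le Ct\mu_j\|f\|_{L^1}$. Let $Z_j$ be the smallest $z\ge0$ such that all partial sums of $n_i-\mathrm En_i$ along $A_j$ are at most $\sqrt{2v_jz}+z/3$ in absolute value. The $Z_j$ are independent. Bernstein's bound for the Poisson moment generating function ([2], Ch. 2) and Doob's maximal inequality give $\mathrm P(Z_j>z)\le2e^{-z}$.

It follows that $\mathrm Ee^{xZ_j}\le1+2x/(1-x)\le e^{4x}$ for $0\le x\le1/2$. For $Z=\sum_jj^{-\kappa}Z_j$ we get $\mathrm Ee^{Z/2}\le e^{2L_N}$, and so

$$\mathrm P(Z>4L_N+2z)\le e^{-z}. \tag{16}$$

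For a given QML estimator, put $\zeta_j=(Z_j+\Lambda_j)/(t\mu_j)$. Then

$$\xi_j\le C\big[(\|f\|_{L^1}\zeta_j)^{1/2}+\zeta_j\big],\qquad \sum_j\zeta_j\le C\frac{N^{\kappa+1}(Z+\Lambda)}t. \tag{17}$$

Young's convolution inequality gives $\sum_j\varepsilon_j^2\le C\sum_j(h^{2b-1}d_j^2+\xi_j^2)$. Moreover, $\|\hat f-f\|_{L^2(I_j)}\le d_j+h^{1/2}\|\hat f-Q_j\|_j$. Theorem 1 now implies

$$\|\hat f-f\|^2\le C\omega_N(f)^2+CN^{2b-1}\Big[\|f\|_{L^1}\sum_j\zeta_j+\Big(\sum_j\zeta_j\Big)^2\Big].$$

By (16) and (17), the deviation bound holds for all QML estimators simultaneously. Integrating it over $z$ and using $L_N\ge1$ gives the bound for the mean. The last assertion follows from the Borel–Cantelli lemma with $z=2\log t$. □

*Proof of Theorem 3.* Here $2b+\kappa=3$, $L_N\le1+\log N$ and $N\asymp n$. Condition 3 implies $N^3\log t/t\to0$. Indeed, this is clear along those $t$ for which $N\le t^{1/4}$, and for the others $\log t\le4\log N$. Hence condition 3 implies condition 1, by Theorem 2. Condition 1 implies condition 2.

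Since $\|f\|_{L^2[0,N^{-1/2}]}\to0$, the two parts of Lemma 2 show that condition 2 implies condition 3. The first part of that lemma also gives the final assertion. □

*Proof of Theorem 4.* The upper bound in part 1 follows from Theorem 2 and (5). For the lower bound, apply Lemma 2 to a fixed nonzero $f\in\mathcal F$ that vanishes on $[0,1/2]$. For $N$ larger than a constant, this gives

$$\sup_{\mathcal F}\mathrm E\Delta_t^2\ge c\min\{1,N^3(\log N+\Lambda)/t\}. \tag{18}$$

Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$, and put $\varphi_k(x)=\varphi(Nx-k+1)$. For a small constant $c$, the function $D/2+ch^\nu\sum_{k\le N}\varphi_k$ belongs to $\mathcal F$. On each cell, its $L^2$ distance from the polynomials of degree less than $p$ is a fixed positive multiple of $h^{\nu+1/2}$. Hence, for every $N$,

$$\sup_{\mathcal F}\mathrm E\Delta_t^2\ge cN^{-2\nu}. \tag{19}$$

This proves part 1.

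For part 2 we use Assouad's method ([16], Ch. 2). Take $N=\lceil(t/\log t)^{1/(2\nu+3)}\rceil$ and, with a small constant $\rho>0$, define

$$f_\chi=\frac D2+\sum_{k\le N/2}\chi_k\alpha_k\varphi_k,\qquad \chi_k\in\{0,1\},\qquad \alpha_k^2=\frac{\rho N^4}{tk}.$$

Since $N^4/t\to0$, we have $D/4\le f_\chi\le3D/4$ for large $t$. Also $\|f_\chi^{(\nu)}\|^2\le C\rho N^{2\nu+3}\log N/t\le D^2$ if $\rho$ is small. Thus $f_\chi\in\mathcal F$.

Changing $\chi_k$ changes $\mathcal Vf_\chi$ only on $I_k$, and by at most $C\alpha_kh$. On that cell $\mathcal Vf_\chi\ge D/8$. The Kullback–Leibler divergence between Poisson processes with mean measures $tG\,d\mu$ and $t\tilde G\,d\mu$ is at most $t\int(G-\tilde G)^2/\tilde G\,d\mu$. For two neighbouring hypotheses it is therefore at most $Ct\alpha_k^2h^2\mu_k\le C\rho$. For small $\rho$, Pinsker's inequality bounds their total variation distance by $1/2$.

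Under the uniform prior on $\chi$, the two-point bound then shows that the mean square error on $I_k$ is at least $c\alpha_k^2\|\varphi_k\|^2$. Summing over $k$, the Bayes risk is at least

$$ch\sum_{k\le N/2}\alpha_k^2\ge c\frac{N^3\log N}t\ge c\Big(\frac{\log t}t\Big)^{2\nu/(2\nu+3)}.\qquad\square$$

*Proof of Corollary 1.* Theorem 4 shows that (6) is sufficient and that the rate is minimax. Conversely, suppose that the rate is attained. By (19), $N\ge c(t/\log t)^{1/(2\nu+3)}$, so $\log N\ge c\log t$. Then (18) gives the matching upper bound for $N$, as well as $\Lambda=O(\log t)$.

For the last assertion, work on the event $Z\le4L_N+2\log t$, whose probability is at least $1-1/t$. Taylor's formula and the equivalence of norms on polynomials give $d_j\le Ch^\nu$ and $\|f-Q_j\|_j\le Ch^{\nu-1/2}$. By Theorem 1 and (17), an exact maximizer $\hat f$ over $\Theta_n$ satisfies

$$\|\hat f-f\|_{L^\infty}\le C\Big[h^{\nu-1/2}+N^2\Big(\frac{\log t}t\Big)^{1/2}+\frac{N^3\log t}t\Big].$$

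Under (6) the right-hand side tends to zero, so $c_0\le\hat f\le c_3$ for large $t$. The maxima of $\ell$ over the two parameter sets then coincide. Hence every QML estimator over the smaller set is also one over $\Theta_n$, and its error is at most $\Delta_t$. The complementary event contributes at most $c_3^2/t$ to the risk. □

**Lemma 1.** *Under A1, every polynomial $P$ of degree less than $q$ satisfies*

$$\sum_{i:\,B_i\subset I_j}\mu(B_i)\bar P_i^{\,2}\ge c\mu_j\|P\|_j^2,\qquad j=1,\dots,N.$$

*Proof.* Start at the first bin endpoint in $I_j$. Merge consecutive bins into groups, closing a group as soon as its length reaches $h/(q(q+2))$. The first $q$ groups $J_1,\dots,J_q$ lie in $I_j$, because

$$\frac h{q+2}+q\Big(\frac h{q(q+2)}+\frac h{q+2}\Big)=h.$$

By the Cauchy–Schwarz inequality, the sum in the lemma is at least $\sum_r(\int_{J_r}P\,d\mu)^2/\mu(J_r)$.

Rescale $I_j$ to $[0,1]$. The measure $\mu/\mu_j$ becomes the probability measure with density proportional to $(1-u+uz)^\kappa$, where $u=1/j$. Consider all $u\in[0,1]$, all $P$ with supremum norm one, and all $q$-tuples of subintervals with disjoint interiors and lengths at least $1/(q(q+2))$. These form a compact set, on which the rescaled sum is continuous. The sum is also positive, since otherwise $P$ would have a zero inside each of the $q$ intervals. It is therefore bounded away from zero. □

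**Lemma 2.** *In the SLW problem, assume A1 and let $f\in L^2$ be nonnegative and nonzero. There are $c>0$ and $N_0$, depending only on $f$ and $p$, such that the following holds for $N\ge N_0$ and all $t>0$.*

1. *With probability at least $c$, every exact maximizer satisfies*
$$\|\hat f-f\|\ge c\min\{1,N^3\log N/t\}^{1/2}-\|f\|_{L^2[0,N^{-1/2}]}.$$
2. *For all values of the counts, $\Delta_t\ge c\min\{1,N^3\Lambda/t\}^{1/2}$.*

*Proof.* In this proof, constants may depend on $f$. Put $A=G(0)>0$, and take $N$ so large that $G\ge3A/4$ on $[0,N^{-1/2}]$. Both bounds are immediate for a maximizer with $\|\hat f-f\|>A/4$. Consider therefore an exact maximizer with $\|\hat f-f\|\le A/4$. Then $|\hat S-G|\le A/4$, and $\hat S\ge A/2$ on $[0,N^{-1/2}]$.

If $\Psi\in\mathcal S$ is supported in $[0,N^{-1/2}-h]$, then $\hat S+\alpha\Psi\in\mathcal S_+$ for small $|\alpha|$. Differentiating the log-likelihood at $\alpha=0$ gives

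$$\sum_in_i\bar\Psi_i/\hat s_i=t\int\Psi\,d\mu, \tag{20}$$

where the sum runs over the bins that meet the support of $\Psi$.

*Part 1.* Put $w=q+3$ and $J_k=[(k-1)wh,kwh]$ for $1\le k\le\sqrt N/w$. Let

$$\Psi_k=M_{kw-2}-\rho_kM_{kw-1},$$

with $\rho_k$ chosen so that $\int\Psi_k\,d\mu=0$. The second B-spline is a right translate of the first, so $0<\rho_k<1$ and $|\Psi_k|\le1$. The support of $\Psi_k$ leaves out one cell at each end of $J_k$. Hence all bins meeting it lie in $J_k$.

Let $X_k=\sum_in_i\overline{(\Psi_k)}_i$, and let $K_k$ be the total count in the bins contained in $J_k$. Define $R_k=|X_k|/K_k$ if $K_k>0$, and $R_k=1$ otherwise. These variables depend on the data only.

For the maximizer under consideration, (20) with $\Psi=M_{kw-2}$ shows that $K_k>0$. Let $s$ be any value of $\hat S$ on $J_k$. By (20) with $\Psi=\Psi_k$,

$$|X_k|=\Big|\sum_in_i\overline{(\Psi_k)}_i\,\frac{\hat s_i-s}{\hat s_i}\Big|\le\frac{2K_k}A\int_{J_k}|\hat f|.$$

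The Cauchy–Schwarz inequality and summation over $k$ give

$$\|\hat f\|_{L^2[0,N^{-1/2}]}^2\ge cN\sum_kR_k^2. \tag{21}$$

Put $v_k=t\int_{J_k}G\,d\mu\le Ctk/N^2$ and $\pi_k=\min(1,1/v_k)$. We claim that

$$\mathrm P(R_k^2\ge c\pi_k)\ge c. \tag{22}$$

If $v_k\le1$, this holds because $\mathrm P(K_k=0)\ge e^{-1}$.

Let $v_k>1$. On the first cell of its support, $\Psi_k$ equals $M_{kw-2}$, whose maximum there is a positive constant. Lemma 1 therefore gives $cv_k\le\operatorname{Var}X_k\le v_k$. The fourth cumulant of $X_k$ is at most $v_k$, so $\mathrm EX_k^4\le C(\mathrm EX_k^2)^2$. By the Paley–Zygmund inequality, $\mathrm P(X_k^2\ge cv_k)\ge c'$ for a constant $c'>0$. By Markov's inequality, $\mathrm P(K_k>2v_k/c')\le c'/2$. This proves (22).

The variable $\sum_k\pi_k\mathbf 1\{R_k^2\ge c\pi_k\}$ is at most $\sum_k\pi_k$, and its mean is at least $c\sum_k\pi_k$. It is thus at least $(c/2)\sum_k\pi_k$ with probability at least $c/2$. Finally,

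$$\sum_k\pi_k\ge\min\Big\{1,\sum_kv_k^{-1}\Big\}\ge c\min\{1,N^2\log N/t\}.$$

Part 1 follows from (21) and the triangle inequality.

*Part 2.* Take $\Psi=M_1=(1-y/h)_+^p$ and $\alpha\ge0$, so that $\hat S+\alpha\Psi\in\mathcal S_+$. By (20) and the inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$, passing from $\hat S$ to $\hat S+\alpha\Psi$ lowers the log-likelihood by at most

$$\frac{\alpha^2}2\sum_in_i\frac{\bar\Psi_i^2}{\hat s_i^2}\le\frac{\alpha^2}A\sum_in_i\frac{\bar\Psi_i}{\hat s_i}=\frac{\alpha^2t}A\int\Psi\,d\mu\le\frac{\alpha^2th^2}A.$$

For $\alpha^2=A\Lambda/(th^2)$, both $\hat f$ and $\hat f-\alpha\Psi'$ are therefore QML estimators. Since $\|\Psi'\|^2\ge1/h$, we obtain $2\Delta_t\ge\alpha\|\Psi'\|\ge(AN^3\Lambda/t)^{1/2}$. □

## REFERENCES

[1] A. Antoniadis, J. Bigot, *Poisson inverse problems*, Ann. Statist. **34** (2006), 2132–2158.

[2] S. Boucheron, G. Lugosi, P. Massart, *Concentration inequalities*, Oxford University Press, Oxford, 2013.

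[3] B. Ćmiel, *Poisson intensity estimation for the Spektor–Lord–Willis problem using a wavelet shrinkage approach*, J. Multivariate Anal. **112** (2012), 194–206.

[4] B. Ćmiel, Z. Szkutnik, J. Wojdyła, *Asymptotic confidence bands in the Spektor–Lord–Willis problem via kernel estimation of intensity derivative*, Electron. J. Stat. **12** (2018), 194–223.

[5] J. Douglas, T. Dupont, L. Wahlbin, *Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems*, Math. Comp. **29** (1975), 475–483.

[6] A. Dudek, Z. Szkutnik, *Minimax unfolding of the spheres' size distribution from linear sections*, Statist. Sinica **18** (2008), 1063–1080.

[7] J.Z. Huang, *Local asymptotics for polynomial spline regression*, Ann. Statist. **31** (2003), 1600–1635.

[8] G.W. Lord, T.F. Willis, *Calculation of air bubble distribution from results of a Rosiwal traverse of aerated concrete*, A.S.T.M. Bull. **56** (1951), 177–187.

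[9] M.G. Moore, M.A. Davenport, *Estimation of Poisson arrival processes under linear models*, IEEE Trans. Inform. Theory **65** (2019), 3555–3564.

[10] L.L. Schumaker, *Spline functions: basic theory*, Krieger, Malabar, 1993.

[11] A.G. Spektor, *Analysis of distribution of spherical particles in non-transparent structures*, Zavodsk. Lab. **16** (1950), 173–177.

[12] C.J. Stone, *Large-sample inference for log-spline models*, Ann. Statist. **18** (1990), 717–741.

[13] Z. Szkutnik, *B-splines and discretization in an inverse problem for Poisson processes*, J. Multivariate Anal. **93** (2005), 198–221.

[14] Z. Szkutnik, *Unfolding spheres size distribution from linear sections with B-splines and EMDS algorithm*, Opuscula Math. **27** (2007), no. 1.

[15] Z. Szkutnik, *A note on minimax rates of convergence in the Spektor–Lord–Willis problem*, Opuscula Math. **30** (2010), 203–207.

[16] A.B. Tsybakov, *Introduction to nonparametric estimation*, Springer, New York, 2009.

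[17] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math. **5** (1971), 299–308.

[18] A. Yara, Y. Terada, *Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning*, arXiv:2611.03552 (2026).

[19] *Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models*, arXiv:2612.29396 (2026).
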